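# Prediction and structure learning for ferromagnetic Restricted Boltzmann Machines with unbounded weights and degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for learning the structure of a ferromagnetic Restricted Boltzmann Machine (RBM), classical or quantum, have guarantees that are at least exponential in the total weight at a node. We remove this dependence for all RBMs with non-negative weights and fields. The conditional law of any visible node given the others is approximated, to expected Kullback–Leibler divergence $\varepsilon$, by the sigmoid of a polynomial of degree $O(\log^3(1/\varepsilon))$. This degree does not depend on the weights, the graph, or the number of nodes, and the exponent three is optimal. As a consequence, for $n$ visible nodes, time $n^{O(\log^3(1/\varepsilon))}$ suffices to learn all these conditional laws and to find, without false positives, all two-hop neighbors with conditional mutual information at least $\varepsilon$. The sign of the fields matters: locally consistent RBMs can require degree $\Omega(n^{1/12})$ at constant accuracy.

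## I. Introduction

A graphical model encodes the conditional independences of a distribution in a graph. When all variables are observed and the pairwise interactions have bounded total strength at each node, this graph can be learned efficiently [1, 2]. Latent variables make the task harder, because summing them out creates interactions of high order.

The Restricted Boltzmann Machine (RBM) is the basic example. It has a visible and a hidden layer, and edges run only between the layers. Two visible nodes that share a hidden node are *two-hop neighbors*. The learner sees samples of the visible layer, and tries to find the two-hop neighbors of each node and to predict that node from the others. For weights of arbitrary sign this is at least as hard as learning sparse parities with noise [3].

Bresler, Koehler and Moitra [3] gave a greedy algorithm for *ferromagnetic* RBMs, whose weights and fields are non-negative. Goel [4] treated *locally consistent* RBMs, which allow fields of either sign. Zhao, Agrawal and Rebentrost [5] accelerated both algorithms by quantum search. All three works assume that the total weight at every node is at most $\beta$, and their costs are exponential or doubly exponential in $\beta$. The algorithm of Bresler and Buhai [6] for sparse latent variables also needs a bound on the interactions.

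The closest result to ours is due to Goel, Klivans and Koehler [7]. For weights of any sign they approximate the conditional log-odds by a polynomial of degree $O(\beta\log(\beta/\varepsilon))$. Logistic regression then predicts each node and finds its significant neighbors in time $n^{O(\beta\log(\beta/\varepsilon))}$.

A bound on $\beta$ excludes one of the main uses of a hidden node, which is to represent a factor that weakly affects many observations. A hidden node joined to $n$ visible nodes with weights $n^{-1/2}$ has an effect of constant size, yet $\beta=\sqrt n$.

In this paper we show that no such bound is needed for ferromagnetic RBMs. Informally, we prove the following.

**Theorem 1** (Informal version of Theorems 2–5). *Consider any RBM with $n$ visible nodes and non-negative weights and fields.*

1. *Each visible node is predicted from the others, within $\varepsilon$ of the optimal logarithmic loss, by a polynomial of degree $O(\log^3(1/\varepsilon))$. Some such RBMs need degree $\Omega(\log^3(1/\varepsilon))$.*
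2. *In time $n^{O(\log^3(1/\varepsilon))}$ one can, with high probability, learn these predictors and find every two-hop neighbor with conditional mutual information at least $\varepsilon$, with no false positives.*

*If negative fields are allowed, degree $\Omega(n^{1/12})$ can be necessary at constant $\varepsilon$.*

The running time is thus polynomial at every fixed accuracy and quasi-polynomial at inverse-polynomial accuracy. This holds at every temperature and for any number of hidden nodes.

We use the regression scheme of [7], and our contribution is the approximation theorem behind it. Its proof has three parts.

- A hidden node pulls its own inputs toward itself. As a result, its total input is either moderate or far from zero with high probability.
- The approximation errors of different hidden nodes must be added without losing a factor that depends on their number. We do this in the random-cluster representation.
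- The resulting error bound is large only when the visible node is nearly determined by the others. In that case a different polynomial works.

The idea of replacing worst-case local fields by typical ones was used for fully observed models with random weights in [8, 9]. Low-degree approximation under high-temperature Ising measures is studied in [10, 11]. Here the weights are arbitrary non-negative numbers and no mixing assumption is made.

Sec. II fixes the notation and recalls the correlation inequalities we need. Sec. III proves the approximation theorem and gives the algorithm. Sec. IV presents the two degree lower bounds, and Sec. V concludes. The longer proofs are in the appendices.

## II. Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$. Logarithms are natural and implied constants are absolute. For a random variable $F$, let $\|F\|=(\mathbb EF^2)^{1/2}$. For a multilinear polynomial $P$ in $\pm1$ variables, $|P|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. Arithmetic operations have unit cost.

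**Restricted Boltzmann Machines.** The RBM $(J,f,g)$ is the distribution
$$\Pr(X=x,Y=y)\propto\exp(x^{\mathsf T}Jy+f^{\mathsf T}x+g^{\mathsf T}y)$$
on $\{\pm1\}^n\times\{\pm1\}^m$. Only $X$ is observed.

**Definition 1.** An RBM is *ferromagnetic* if all entries of $J,f,g$ are non-negative. It is *locally consistent* if no column of $J$ contains entries of both signs. The *two-hop neighborhood* $\mathcal N_2(u)$ consists of the visible nodes $v\ne u$ with $J_{uj}J_{vj}\ne0$ for some $j$.

In these classes $\mathcal N_2(u)$ is also the Markov blanket of $u$ [4]. As in [7], we measure the strength of a pair by the conditional mutual information
$$I_{uv}=I(X_u;X_v\mid X_{[n]\setminus\{u,v\}}).$$

**Prediction.** Write $X_{-u}$ for the visible nodes other than $u$, and let $\phi_t(x)=\operatorname{artanh}(t\tanh x)$. Summing out the hidden layer gives $\mathbb E[X_u\mid X_{-u}]=\tanh h_u$, where [7]
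$$h_u=f_u+\sum_j\phi_{t_j}(z_j),\qquad t_j=\tanh J_{uj},\qquad z_j=g_j+\sum_{v\ne u}J_{vj}X_v. \tag{1}$$

**Definition 2.** The loss and the excess loss of a function $P$ of $X_{-u}$ are
$$\mathcal L_u(P)=\mathbb E\log(1+e^{-2X_uP}),\qquad \mathcal E_u(P)=\mathcal L_u(P)-\mathcal L_u(h_u).$$

The excess loss is the expected Kullback–Leibler divergence between the true conditional law of $X_u$ and the law with mean $\tanh P$. We have $|\mathcal L_u(P)-\mathcal L_u(Q)|\le2\|P-Q\|$. If $P$ does not depend on $X_v$, then $\mathcal E_u(P)\ge I_{uv}$.

**Correlation inequalities.** The following facts hold for a finite Ising model with non-negative couplings and fields. Here $\sigma$ is a spin and $z=\sum_iw_i\sigma_i$ with all $w_i\ge0$.

- *Griffiths* [12]. The mean of a product of spins is non-negative and is non-decreasing in every coupling and field.
- *FKG* [13]. Increasing functions have non-negative covariance. In particular, raising the fields raises the mean of every increasing function.
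- *Lebowitz* [14]. If all fields vanish, then $\mathbb Ez^4\le3(\mathbb Ez^2)^2$.
- *GHS* [15]. The covariance of two spins is non-increasing in every field. Hence, if $\mathbb E_r$ refers to the model with $rw$ added to the fields, then $r\mapsto\mathbb E_r\sigma$ is concave on $[0,\infty)$, and
$$\operatorname{Cov}_1(z,\sigma)\le\mathbb E_1\sigma-\mathbb E_0\sigma. \tag{2}$$

**Random clusters.** For zero fields we use the Edwards–Sokal coupling [16]. Given the spins, each edge of weight $w$ whose endpoints agree is opened independently with probability $1-e^{-2w}$. Given the open edges, the connected components, called *clusters*, carry independent uniform signs. If $v\leftrightarrow v'$ means that two nodes lie in the same cluster, then
$$\Pr(v\leftrightarrow v')=\mathbb E[\sigma_v\sigma_{v'}]. \tag{3}$$

## III. Structure learning for arbitrary ferromagnetic RBMs

Fix a ferromagnetic RBM and a visible node $u$. We first study one hidden node, then sum over the hidden nodes, and finally give the algorithm.

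**Removing the fields.** Replace $f_u$ by a new hidden node, adjacent only to $u$, whose weight and field both equal $\operatorname{artanh}\sqrt{\tanh f_u}$. This does not change the law of $X$, so we may assume $f_u=0$.

Next, add a spin $X_0$ and replace each field by an edge of the same weight to $X_0$. The new model has no fields, and conditioning on $X_0=1$ recovers the RBM. A function that is even under the global spin flip has the same mean after conditioning on any one spin. Our predictors will be odd, so their loss is unchanged when we set $X_0=1$ at the end.

Let $V=\{0,\dots,n\}\setminus\{u\}$. From now on $j$ ranges over the hidden neighbors of $u$, and
$$z_j=\sum_{v\in V}w_{jv}X_v,\qquad a_j=\mathbb E[Y_jz_j]\ge0,$$
where $w_{j0}=g_j$ and $w_{jv}=J_{vj}$ otherwise. We drop the index $j$ when it is fixed.

**The input of a hidden node.** The variable $Yz$ has mean $a$ and fluctuations of order at most $\sqrt a$. For the summation step we need tail bounds that survive conditioning on a connection event, however unlikely that event is.

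**Lemma 1.** *We have $\mathbb Ez^2\le a^2+a$. Moreover, let $v,v'\in V$, possibly equal, satisfy $\Pr(v\leftrightarrow v')>0$. Then for all $s\ge0$,*
$$\Pr(Yz\le a/2\mid v\leftrightarrow v')\le4e^{-a/8}, \tag{4}$$
$$\mathbb E[e^{s|z|}\mid v\leftrightarrow v']\le2(1+s)^2e^{a(s+s^2/2)}. \tag{5}$$

*Proof.* Let $\mathbb E_r$ refer to the model in which the weights between $Y$ and $V$ are multiplied by $r\ge0$, conditioned on $Y=1$. This model has non-negative fields. The function $M(r)=\mathbb E_rz$ is therefore non-negative and concave, with $M(1)=a$. It follows that $\operatorname{Var}_1z=M'(1)\le a$, which is the first claim. It also follows that $M(r)\ge ra$ for $r\le1$ and $M(r)\le ra$ for $r\ge1$. Thus, for all $r\ge0$,
$$\log\mathbb Ee^{(r-1)Yz}=\int_1^rM(r')\,dr'\le a(r^2-1)/2. \tag{6}$$

Let $\pi_r$ be the probability of $v\leftrightarrow v'$ when the spins follow the model with multiplier $r$ and the edges are opened with their *original* probabilities. Then
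$$\mathbb E[e^{(r-1)Yz}\mid v\leftrightarrow v']=\frac{\pi_r}{\pi_1}\,\mathbb Ee^{(r-1)Yz}. \tag{7}$$

For $r\ge1$, the original opening probabilities are at most those of the modified model. By (3) and GHS,
$$\pi_r\le\operatorname{Cov}_r(X_v,X_{v'})+\mathbb E_rX_v\,\mathbb E_rX_{v'}\le r^2\,\mathbb E_1[X_vX_{v'}]=r^2\pi_1.$$

For $r=1/2$, retain each open edge of original weight $w$ between $Y$ and $V$ independently with probability $(1-e^{-w})/(1-e^{-2w})\ge1/2$. This produces the Edwards–Sokal coupling of the modified model. A simple path uses at most two edges at $Y$, so a connection survives with probability at least $1/4$. By Griffiths' inequality,
$$\pi_{1/2}\le4\,\mathbb E_{1/2}[X_vX_{v'}]\le4\pi_1.$$

Now (6) and (7) give $\mathbb E[e^{-Yz/2}\mid v\leftrightarrow v']\le4e^{-3a/8}$, and Markov's inequality gives (4). Given the open edges, $Yz$ is a non-negative constant plus a symmetric variable. Hence the conditional mean of $e^{-sYz}$ is at most that of $e^{sYz}$. Taking $r=1+s$ gives (5). ∎

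**Approximating one hidden node.** If $a$ is small, $\phi_t$ need only be approximated on a short interval. If $a$ is large and the weight to $u$ is moderate, $\phi_t$ is almost constant on each of the two intervals where $z$ concentrates. Below, $L$ is an integer larger than a sufficiently large absolute constant.

**Lemma 2.** *Let $t\in(0,1)$, and suppose that $a\le128L$ or $\operatorname{artanh}t\le L$. Put $c=t/(a+2)$. There are an odd polynomial $p$ of degree $O(L^3)$ and a function $\kappa\ge0$ such that $\psi=\phi_t-p$ satisfies*
$$|\psi(x)-\psi(y)|\le|x-y|\max\{\kappa(x),\kappa(y)\}\quad\text{for all }x,y\in\mathbb R, \tag{8}$$
$$\mathbb E[\kappa(z)^2\mid v\leftrightarrow v']\le\tfrac12e^{-2L}c^2\quad\text{for all }v,v'\text{ as in Lemma 1}. \tag{9}$$
*Moreover, $|p(z)|_1\le n^{O(L^3)}\,c\sum_vw_v$.*

The proof is given in Appendix A.

**Summing over the hidden nodes.** The triangle inequality could lose a factor that grows with the number of hidden nodes. We compare the total error with a linear statistic instead.

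**Lemma 3.** *For each $j$, let $\psi_j,\kappa_j,c_j$ be given by Lemma 2 for some admissible value of $t$. Then*
$$\Big\|\sum_j\psi_j(z_j)\Big\|\le e^{-L}\Big\|\sum_jc_jz_j\Big\|.$$

*Proof.* Write $F=\sum_j\psi_j(z_j)$ and $\sum_jc_jz_j=\sum_v\lambda_vX_v$. For a cluster $C$, put
$$w_j(C)=\sum_{v\in C\cap V}w_{jv},\qquad \lambda(C)=\sum_jc_jw_j(C).$$
A superscript $C$ means that the sign of $C$ is flipped, so $|z_j-z_j^C|=2w_j(C)$. By (8) and the Cauchy–Schwarz inequality,
$$\Big(\frac{F-F^C}2\Big)^2\le\lambda(C)\sum_j\frac{w_j(C)}{c_j}\big(\kappa_j(z_j)^2+\kappa_j(z_j^C)^2\big).$$

Condition on the open edges. Then $F$ is an odd function of independent signs, so it has mean zero. The Poincaré inequality on the cube [17] bounds its second moment by the sum over $C$ of the mean of the left side. Also, $z_j^C$ has the same conditional law as $z_j$, and
$$\sum_C\lambda(C)w_j(C)=\sum_{v,v'}\lambda_vw_{jv'}\mathbf 1_{v\leftrightarrow v'}.$$
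Averaging over the open edges and using (9) and (3), we obtain
$$\mathbb EF^2\le\sum_j\frac2{c_j}\sum_{v,v'}\lambda_vw_{jv'}\,\mathbb E[\kappa_j(z_j)^2\mathbf 1_{v\leftrightarrow v'}]\le e^{-2L}\sum_{v,v'}\lambda_v\lambda_{v'}\mathbb E[X_vX_{v'}].\qquad∎$$

It remains to control
$$\Lambda=\sum_j\frac{t_j}{a_j+2}\,z_j.$$
Its norm can be arbitrarily large. The next lemma shows that in that case $X_u$ is nearly determined by a concentrated statistic of the other nodes.

Put $\tau_j=t_j/2$. The *weakened model* is obtained by replacing each $J_{uj}$ with $\operatorname{artanh}\tau_j$. Let $\langle\cdot\rangle$ denote the mean in this model conditioned on $X_u=1$, and set
$$h^*=\sum_j\phi_{\tau_j}(z_j),\qquad\mu=\langle h^*\rangle.$$

**Lemma 4.** *We have $\mu\ge0$, $\langle(h^*-\mu)^2\rangle\le48\mu$ and $\|\Lambda\|\le400(\mu+1)$. The norm is taken in the original model.*

The proof is given in Appendix B.

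**Main result.** We can now prove the approximation theorem.

**Theorem 2.** *For every ferromagnetic RBM, every visible node $u$ and every $\varepsilon\in(0,1/2]$, there is a polynomial $P$ in the variables $X_v$, $v\in\mathcal N_2(u)$, such that*
$$\mathcal E_u(P)\le\varepsilon,\qquad\deg P=O(\log^3(1/\varepsilon)),\qquad|P|_1\le n^{O(\log^3(1/\varepsilon))}.$$

*Proof.* We construct an odd polynomial $P$ in the $z_j$ with degree $O(L^3)$, with $|P|_1\le n^{O(L^3)}$, and with $\mathcal E_u(P)=O(Le^{-L/2})$. The theorem follows by choosing $L=O(\log(1/\varepsilon))$ and setting $X_0=1$.

Spins have non-negative correlations. So every linear form $\ell$ on $V$ with non-negative coefficients satisfies
$$|\ell|_1\le\sqrt n\,\|\ell\|. \tag{10}$$

*Case 1: some $j$ has $J_{uj}>L$ and $a_j>128L$.* Take $P=Lz_j/a_j$. Lemma 1 and (10) give $\|P\|\le2L$ and $|P|_1\le2L\sqrt n$. By Griffiths' inequality, $\Pr(X_u\ne Y_j)\le(1-\tanh L)/2\le e^{-2L}$. Together with (4) for $v=v'$, this shows that $X_uP\ge L/2$ outside an event of probability at most $5e^{-2L}$. The loss is always at most $1+2|P|$, so Cauchy–Schwarz gives $\mathcal L_u(P)=O(Le^{-L})$.

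Outside Case 1, Lemma 2 applies to every $j$, both with $t=t_j$ and with $t=\tau_j$. Call the resulting polynomials $p_j$ and $p_j^*$. By Lemmas 3 and 4,
$$\Big\|h_u-\sum_jp_j(z_j)\Big\|,\quad\Big\|h^*-\sum_jp_j^*(z_j)\Big\|\ \le\ 400e^{-L}(\mu+1). \tag{11}$$
By Lemma 2 and (10), both polynomial sums have coefficient norm at most $n^{O(L^3)}|\Lambda|_1\le n^{O(L^3)}(\mu+1)$.

*Case 2: $\mu\le e^{L/2}$.* Take $P=\sum_jp_j(z_j)$. Then $|P|_1\le n^{O(L^3)}$, and (11) gives $\mathcal E_u(P)=O(e^{-L/2})$.

*Case 3: $\mu>e^{L/2}$.* Take
$$P=\frac{2L}\mu\sum_jp_j^*(z_j),\qquad Q=\frac{2L}\mu h^*.$$
Then $|P|_1\le n^{O(L^3)}$, and (11) gives $\|P-Q\|=O(Le^{-L})$.

Given $X_u=1$, the original model has larger fields than the weakened one. Since $Q$ is odd and increasing, FKG gives $\mathcal L_u(Q)\le\langle\log(1+e^{-2Q})\rangle$. For real $y$,
$$\log(1+e^{-2y})\le e^{-2L}+2(L-y)_+\le e^{-2L}+\frac{(y-2L)^2}{2L}.$$
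Lemma 4 now gives $\mathcal L_u(Q)\le e^{-2L}+96L/\mu$. Therefore $\mathcal E_u(P)\le\mathcal L_u(P)=O(Le^{-L/2})$. ∎

Algorithm 1 tests a candidate neighbor by omitting it from the regression, as in [7]. It needs no information about the weights.

> **Algorithm 1.** RegressionNbhd($u$)
>
> **Input:** a visible node $u$, a threshold $\eta$, independent samples of $X$.
>
> 1. Set $\varepsilon=\eta/10$. Let $D$ and $B$ be the bounds on $\deg P$ and $|P|_1$ in Theorem 2.
> 2. Minimize $\mathcal L_u$, to accuracy $\varepsilon$, over polynomials in $X_{-u}$ of degree at most $D$ whose coefficient vector has Euclidean norm at most $B$. Call the result $\widehat P$.
> 3. For each $v\ne u$, repeat step 2 without the variable $X_v$. Call the result $\widehat P_v$.
> 4. On fresh samples, estimate the loss of each of these polynomials to accuracy $\varepsilon$.
> 5. Put $v$ in $\widehat{\mathcal N}_2(u)$ if the estimate for $\widehat P_v$ exceeds the estimate for $\widehat P$ by more than $\eta/2$.
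>
> **Output:** $\widehat P$ and $\widehat{\mathcal N}_2(u)$.

**Theorem 3.** *Let $\eta,\delta\in(0,1/2]$. For every ferromagnetic RBM, Algorithm 1 can be run at all visible nodes with total time and sample size $n^{O(\log^3(1/\eta))}\log(1/\delta)$. With probability at least $1-\delta$, the output at every $u$ satisfies*
$$\mathcal E_u(\widehat P)\le\eta,\qquad\{v:I_{uv}\ge\eta\}\subseteq\widehat{\mathcal N}_2(u)\subseteq\mathcal N_2(u).$$

*Proof.* There are $N\le n^D$ monomials. On the ball of radius $B$, the loss of one sample is convex and $2\sqrt N$-Lipschitz in the coefficients, and it is at most $1+2B\sqrt N$. Run projected stochastic gradient descent on $M$ samples. With probability $1-\delta'$, its averaged iterate is within $O(B\sqrt{N\log(1/\delta')/M})$ of the minimum [18, 19]. Hoeffding's inequality gives the same rate in step 4. Taking $\delta'=\delta/(2n^2)$ and a union bound, all steps reach accuracy $\varepsilon$ within the stated resources.

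By Theorem 2, $0\le\mathcal E_u(\widehat P)\le2\varepsilon$. If $v\notin\mathcal N_2(u)$, the same holds for $\widehat P_v$, so the estimated difference is at most $4\varepsilon<\eta/2$. If $I_{uv}\ge\eta$, then $\mathcal E_u(\widehat P_v)\ge\eta$, so the estimated difference is at least $\eta-4\varepsilon>\eta/2$. ∎

For exact recovery, Theorem 3 lets us replace the worst-case bound $\beta$ by an average. Let $\ell_u=f_u+\sum_jJ_{uj}Y_j$ and $\ell_j=g_j+\sum_vJ_{vj}X_v$ be the local fields of the RBM.

**Corollary 1.** *Suppose that all non-zero weights of a ferromagnetic RBM are at least $\alpha\le1$. Suppose also that $\mathbb E[X_u\ell_u]\le b$ and $\mathbb E[Y_j\ell_j]\le b$ for all nodes, where $b\ge1$. Given $\alpha$ and $b$, all two-hop neighborhoods can be recovered exactly, with probability $1-\delta$, in time $n^{O((b+\log(1/\alpha))^3)}\log(1/\delta)$.*

*Proof.* Let $u$ and $v$ share the hidden node $j$. By Theorem 3, it suffices to show $I_{uv}\ge\alpha^4e^{-O(b)}$.

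We have $\mathbb E[\ell_j\tanh\ell_j]\le b$. Since $\tanh h_u=\mathbb E[\tanh\ell_u\mid X_{-u}]$ and $y\operatorname{artanh}y$ is convex, also $\mathbb E[h_u\tanh h_u]\le b$, and likewise for $v$. So $|\ell_j|$, $|h_u|$ and $|h_v|$ each have mean at most $b+1$.

Let $p$ be the conditional law of $(X_u,X_v)$ given the other visible nodes. With probability at least $1/2$, all three quantities are at most $8(b+1)$ and $p(X_u,X_v)\ge1/32$. On this event, the two states obtained by flipping $X_u$ or $X_v$ each have conditional probability at least $e^{-O(b)}$.

Each hidden node contributes a non-negative double integral of $(\log\cosh)''=\operatorname{sech}^2$ to $K=\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}$. Node $j$ contributes at least $\alpha^2\operatorname{sech}^2(|\ell_j|+2)$. Thus, on the same event,
$$p_{++}p_{--}-p_{+-}p_{-+}=(1-e^{-K})\max\{p_{++}p_{--},\,p_{+-}p_{-+}\}\ge\alpha^2e^{-O(b)}.$$
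Pinsker's inequality completes the proof. ∎

For example, take zero fields and a constant number of hidden nodes whose non-zero weights are of order $n^{-1/2}$. Then $b=O(1)$, although $\beta$ can be of order $\sqrt n$.

## IV. Degree lower bounds for ferromagnetic and locally consistent RBMs

We show that Theorem 2 is sharp in its exponent and in its condition on the fields. Both examples have $|h_u|\le1$. The conditional loss is convex in $P$, is minimized at $h_u$, and has second derivative $\operatorname{sech}^2P$. Its excess is therefore at least a constant times $\min\{|P-h_u|^2,|P-h_u|\}$. Hence, whenever $\mathcal E_u(P)\le1$,
$$\mathbb E|P-h_u|=O\big(\sqrt{\mathcal E_u(P)}\big). \tag{12}$$

**Ferromagnetic RBMs.** One hidden node already forces the cubic exponent.

**Theorem 4.** *For every sufficiently large $D$, there is a ferromagnetic RBM with one hidden node, zero fields and a visible node $u$, such that every polynomial $P$ of degree at most $D$ has $\mathcal E_u(P)\ge\exp(-15D^{1/3})$.*

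The proof is given in Appendix C.

**Locally consistent RBMs.** With negative fields, the input of a hidden node can range over widely different scales, which Lemma 1 forbids in the ferromagnetic case.

**Theorem 5.** *There is a constant $\varepsilon_0>0$ with the following property. For all large $n$, some RBM with $n$ visible nodes and non-negative weights has a node $u$ for which $\mathcal E_u(P)\le\varepsilon_0$ implies $\deg P=\Omega(n^{1/12})$.*

*Proof.* Let $N=n-1$, $R=\lfloor N^{1/3}\rfloor$ and $S=\sum_{v\ne u}X_v$. Use $R$ hidden nodes. Write $y_j=(1+Y_j)/2$ and $k=\sum_jy_j$. Give each configuration the weight
$$\exp\Big(X_uY_1+\frac{kS}R+\sum_j\gamma_jy_j\Big),\qquad\gamma_j=-N\log\frac{\cosh(j/R)}{\cosh((j-1)/R)}-\mathbf 1_{j=2}\log R.$$
This is an RBM with non-negative weights. Given $y$, the spins $X_v$ with $v\ne u$ are independent with mean $\theta_k=\tanh(k/R)$.

The marginal weight of $y$ is proportional to $\cosh(k/R)^Ne^{\gamma\cdot y}$. For $y^{(k)}=(1^k,0^{R-k})$, this equals $R$ if $k\le1$ and equals $1$ otherwise. For large $n$,
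$$\gamma_j-\gamma_{j+1}\ge NR^{-2}\operatorname{sech}^2(1)-\log R\ge R/3.$$
So the other states with $k$ ones have total weight at most $\sum_{i\ge1}(R^2e^{-R/3})^i=o(1)$ relative to $y^{(k)}$. Hence $y^{(0)}$ and $y^{(1)}$ each have probability at least $1/4$, and every $y^{(k)}$ has probability at least $1/(4R)$.

Since $\theta_1\sqrt N\to\infty$, the sum $S$ determines $Y_1$ with error probability $o(1)$. As $\tanh h_u=\tanh(1)\,\mathbb E[Y_1\mid X_{-u}]$, we get $\mathbb E|h_u-Y_1|=o(1)$. By (12), for small $\varepsilon_0$ the hypothesis gives $\mathbb E|P-Y_1|\le1/8$.

Let $D=\deg P$, and let $Q(\theta)$ be the mean of $P$ under independent spins of mean $\theta$. Then $Q$ is a polynomial of degree at most $D$, and
$$Q(\theta_0)\le-\tfrac12,\qquad Q(\theta_1)\ge\tfrac12,\qquad\sum_{k=0}^R|Q(\theta_k)|\le2R.$$
We may assume $6D^2\le R$, since otherwise we are done. Let $M$ be the maximum of $|Q|$ on $[0,\tanh1]$. Markov's inequality for polynomials gives $|Q'|\le3D^2M$ there. Thus $|Q|\ge M/2$ on an interval of length $1/(6D^2)$.

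Consecutive points $\theta_k$ differ by at most $1/R$, so this interval contains at least $R/(12D^2)$ of them. It follows that $M\le48D^2$. Finally,
$$1\le Q(\theta_1)-Q(\theta_0)\le144D^4/R.\qquad∎$$

## V. Discussion and conclusion

The conditional laws of a ferromagnetic RBM have approximate degree $O(\log^3(1/\varepsilon))$ regardless of its size and weights, and this bound is tight. It yields polynomial-time prediction at fixed accuracy and polynomial-time recovery of all two-hop pairs above a fixed information threshold. Theorem 5 shows that the two classes studied in [5] behave differently once the weight bound is removed.

The algorithm is classical, but it also applies to measurement data from quantum states whose amplitudes are proportional to a ferromagnetic RBM marginal. Measuring such a state in the computational basis samples the ferromagnetic RBM with $f$ doubled and every hidden node duplicated.

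The results have limits. We do not learn the weights, or the joint distribution in total variation. The sample size is $n^{O(\log^3(1/\eta))}$, so the earlier algorithms remain preferable when $\alpha$ and $\beta$ are constants. Theorems 4 and 5 bound the degree, and not the running time of arbitrary algorithms. We leave open whether the exponent of $n$ can be made independent of the accuracy, and whether non-polynomial features can handle locally consistent RBMs with unbounded weights.

## Appendix A: Proof of Lemma 2

Write $\widetilde{\mathbb E}$ for the mean conditioned on $v\leftrightarrow v'$. We use
$$\phi_t'(x)=\frac{2t}{1+t^2+(1-t^2)\cosh2x}. \tag{A1}$$
On the real line, $0\le\phi_t'\le t$. In the strip $|\operatorname{Im}x|\le\pi/4$ we have $\operatorname{Re}\cosh2x\ge0$, so $\phi_t'$ is analytic there and bounded by $2t$.

**Small input: $a\le128L$.** Put $R=2^{14}L^2$ and $D=8RL=2^{17}L^3$. If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\rho$, its $i$-th Chebyshev coefficient is at most $2M\rho^{-i}$ in absolute value [20]. This applies to $x\mapsto\phi_t'(Rx)$ with $M=2t$ and $\rho=e^{1/(2R)}$, because $R\sinh(1/(2R))<\pi/4$.

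Truncating at degree $D$ gives an even polynomial $G$ with
$$|G-\phi_t'|\le\frac{4t\rho^{-D}}{\rho-1}\le8tRe^{-4L}\quad\text{on }[-R,R].$$
Let $p(x)=\int_0^xG$. Since $|G|\le2t$ on $[-R,R]$, the extremal property of Chebyshev polynomials gives $|G(x)|\le2t(2|x|/R)^D\le2te^{D|x|/R}$ for $|x|>R$. Therefore, on the whole line,
$$|\psi'(x)|\le\kappa(x):=8tRe^{-4L}+3te^{16L|x|-D}.$$
This proves (8), since $\kappa$ increases with $|x|$.

For $s=32L$ we have $a(s+s^2/2)\le D$. Hence (5) gives
$$\widetilde{\mathbb E}\kappa(z)^2\le128t^2R^2e^{-8L}+36t^2(1+32L)^2e^{-D}.$$
As $c\ge t/(128L+2)$, this proves (9) for large $L$.

**Large input: $a>128L$.** Now $K=\operatorname{artanh}t\le L$, and so $K\le t(1+K)\le2Lt$. Put $k=64L$ and
$$S(y)=\frac1I\int_0^y(1-\xi^2/4)^k\,d\xi,\qquad I=\int_0^2(1-\xi^2/4)^k\,d\xi\ge\frac1k.$$
Take $p(x)=KS(x/a)$. On $[1/2,2]$ we have $0\le S'\le ke^{-4L}$ and $0\le1-S\le2ke^{-4L}$. For $x\ge a/2$, (A1) gives $\phi_t'(x)\le4te^{2L-2x}$, and hence $0\le K-\phi_t(x)\le2te^{2L-a}$.

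Call $x$ *typical* if $a/2\le|x|\le2a$. Between two typical points, the difference quotient of $\psi$ is at most
$$\kappa_0=4te^{2L-a}+8Lkte^{-4L}/a$$
in absolute value. For points of equal sign this follows from the derivative bounds. For points of opposite sign it follows from the bounds on the values, since the points are at least $a$ apart.

Since $k/a\le1/2$, for every real $x$ we also have
$$|\psi'(x)|\le t+\frac{Kk}a\max\Big\{1,\frac{|x|}{2a}\Big\}^{2k}\le\kappa_1(x):=2Lt\,e^{(|x|-2a)_+/2}.$$
Set $\kappa=\kappa_0$ at typical points and $\kappa=\kappa_1$ elsewhere. The function $\kappa_1$ is non-decreasing in $|x|$ and takes its minimum at all typical points, so (8) holds. By (4), and by (5) with $s=1$,
$$\widetilde{\mathbb E}\kappa(z)^2\le\kappa_0^2+4L^2t^2\big(4e^{-a/8}+8e^{-a/2}\big).$$
For large $L$ this is at most $\frac12e^{-2L}t^2/(a+2)^2$, uniformly in $a>128L$. This is (9).

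**Coefficients.** In both cases we can write $p(x)=c\,x\,r(x/(a+2))$, where the absolute values of the coefficients of $r$ sum to $e^{O(L^3)}$. In the first case this uses $R\ge a+2$ and the bound $3^i$ on the coefficient sum of the $i$-th Chebyshev polynomial. In the second it uses the binomial expansion of $S$ and $K/a\le4Lc$. By Lemma 1 and (10), $|z|_1\le\sqrt n\,(a+2)$. Submultiplicativity now gives $|p(z)|_1\le n^{O(L^3)}c\,|z|_1$. ∎

## Appendix B: Proof of Lemma 4

Steps 1–3 take place in the weakened model. Variances and covariances without a subscript refer to $\langle\cdot\rangle$. Define
$$\nu_j=\langle Y_j\rangle,\qquad a_j^*=\langle Y_jz_j\rangle,\qquad T_j=\tanh z_j,$$
$$A_1=\sum_j\tau_j(\nu_j-\tau_j),\qquad A_2=\sum_j\tau_j^2\langle T_j^2\rangle.$$
Griffiths' inequality gives $\nu_j\ge\tau_j$ and $a_j^*\le a_j$. Recall that $\tau_j\le1/2$. Given $X$ with $X_u=1$, the hidden spins are independent, with means
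$$\langle Y_j\mid X\rangle=\tau_j+(1-\tau_j^2)\frac{T_j}{1+\tau_jT_j}. \tag{B1}$$

**Step 1: the mean and variance of $h^*$.** Let $U_j=\tau_jT_j/(1+\tau_jT_j)$ and $U=\sum_jU_j$. By (B1),
$$U_j=\frac{\tau_j}{1-\tau_j^2}\big(\langle Y_j\mid X\rangle-\tau_j\big),$$
so $\langle U\rangle\ge A_1$.

The function $\operatorname{artanh}y-y/(1+y)$ vanishes at zero and has derivative $2y/((1-y)(1+y)^2)$. The denominator is at most $32/27$, so the function is at least $3y^2/4$. Taking $y=\tau_jT_j$ gives
$$\mu\ge A_1+\tfrac34A_2\ge0. \tag{B2}$$

Apply (2) to $\sigma=Y_j$, scaling the fields $\operatorname{artanh}\tau_k\ge\tau_k$ with $k\ne j$. When these fields vanish, $Y_j$ has mean $\tau_j$. Hence
$$\sum_{k\ne j}\tau_k\operatorname{Cov}(Y_j,Y_k)\le\nu_j-\tau_j.$$
Using conditional independence for the off-diagonal terms, and $U_j^2\le4\tau_j^2T_j^2$ on the diagonal, we obtain $\operatorname{Var}U\le2A_1+4A_2$.

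We compare variances as in [21]. For $|y|\le1/2$, the derivative of $\operatorname{artanh}y$ is at most three times that of $y/(1+y)$. So $3U+h^*$ and $3U-h^*$ are both increasing. By FKG and (B2),
$$\operatorname{Var}h^*\le9\operatorname{Var}U\le18A_1+36A_2\le48\mu.$$

**Step 2: a linear statistic.** Fix $j$ and drop the index. Let $\sigma$ be any of the spins $X_0,\dots,X_n$. Put $\rho=\langle\sigma\rangle\ge0$ and $\gamma=\operatorname{Cov}(Y,\sigma)\ge0$. We claim that
$$\langle z\sigma\rangle\le(a^*+2)\gamma+\big(a^*\nu+2(\nu-\tau)\big)\rho. \tag{B3}$$

Condition on $Y=1$ instead of $X_u=1$, and define $\mathbb E_r$ as in Lemma 1. By spin-flip symmetry,
$$\mathbb E_1z=a^*,\qquad\mathbb E_1X_u=\nu,\qquad\mathbb E_1[X_u\sigma]=\rho,\qquad\mathbb E_1\sigma=\gamma+\nu\rho.$$
At $r=0$, the law of the other spins is a zero-field measure multiplied by $1+\tau X_u$. Direct computation gives the equality below, and GHS gives the inequality:
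$$\mathbb E_0\sigma=\frac\tau{1-\tau^2}\operatorname{Cov}_0(X_u,\sigma)\ge\frac\tau{1-\tau^2}\big(\rho-\nu(\gamma+\nu\rho)\big).$$
Substituting into (2),
$$\operatorname{Cov}_1(z,\sigma)\le\Big(1+\frac{\tau\nu}{1-\tau^2}\Big)\gamma+\frac{(\nu-\tau)(1+\tau\nu)}{1-\tau^2}\rho\le2\gamma+2(\nu-\tau)\rho.$$
Since $\langle z\sigma\rangle=a^*(\gamma+\nu\rho)+\operatorname{Cov}_1(z,\sigma)$, this proves (B3).

Now define
$$\Lambda^*=\sum_j\frac{\tau_j}{a_j^*+2}z_j,\qquad q=A_1+\sum_j\tau_j^2\frac{a_j^*}{a_j^*+2}.$$
Multiply (B3) by $\tau_j/(a_j^*+2)$ and sum over $j$:
$$\langle\Lambda^*\sigma\rangle\le\sum_j\tau_j\operatorname{Cov}(Y_j,\sigma)+q\langle\sigma\rangle.$$
For $\sigma=X_u$ the covariances vanish, so $\langle\Lambda^*\rangle\le q$. For $\sigma=X_v$ with $v\in V$, the covariance sum is at most $\langle\sigma\rangle$ by (2). Since $\Lambda^*$ is a non-negative combination of these spins,
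$$\langle(\Lambda^*)^2\rangle\le(1+q)\langle\Lambda^*\rangle\le q(1+q). \tag{B4}$$

**Step 3: bounding $q$.** Again drop the index $j$. By (B1), $a^*\le\frac12\langle z\rangle+\frac32\langle z^2\rangle$. By (B3) with $\sigma=X_u$, $\langle z\rangle\le a^*+2(\nu-\tau)$. Together these give $a^*\le2(\nu-\tau)+3\langle z^2\rangle$, and so
$$\frac{a^*}{a^*+2}\le\nu-\tau+\tfrac32\min\{1,\langle z^2\rangle\}.$$

The variable $z^2$ is even, so Lebowitz' inequality applies to it. The Paley–Zygmund inequality then shows that $z^2\ge\langle z^2\rangle/2$ with probability at least $1/12$. Since $\tanh^2x\ge\frac12\min\{1,x^2\}$, we get $\min\{1,\langle z^2\rangle\}\le48\langle T^2\rangle$. Summing over $j$ and using (B2),
$$q\le\tfrac32A_1+72A_2\le96\mu. \tag{B5}$$

**Step 4: return to the original model.** Given $X_u=1$, both models are one zero-field measure tilted by $\prod_j(1+\theta_jY_j)$, with $\theta=t$ and $\theta=t/2$ respectively. For $v\in V$, let $M(\theta)$ be the mean of $X_v$, so that $M(0)=0$.

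The mixed second derivatives of $M$ are non-positive by GHS. As a function of one coordinate, $M$ has the form $(b_0+b_1\theta_j)/(1+b_2\theta_j)$, where $b_2\ge0$ by Griffiths and $b_1\ge b_0b_2$ by FKG. So the diagonal second derivatives are non-positive too. Thus $s\mapsto M(st)$ is concave, and $M(t)\le2M(t/2)$.

By GHS, covariances at $\theta=t$ are at most those at $\theta=t/2$. Therefore $\mathbb E[X_vX_{v'}]\le4\langle X_vX_{v'}\rangle$ for all $v,v'\in V$. The coefficients of $\Lambda$ are at most twice those of $\Lambda^*$. By (B4) and (B5),
$$\|\Lambda\|\le4\sqrt{q(1+q)}\le400(\mu+1).\qquad∎$$

## Appendix C: Proof of Theorem 4

Let $a=D^{1/3}$. Join the hidden node to $u$ with weight $1$, and to $N$ other visible nodes with weight $\sqrt{a/N}$. Then $h_u=\phi(z)$, where
$$\phi(x)=\tfrac12\int_{-1}^1\tanh(x+\theta)\,d\theta.$$
Given $Y=1$, the variable $z$ converges in law, as $N\to\infty$, to a Gaussian $Z$ with mean and variance $a$.

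Suppose that for every $N$ some polynomial of degree at most $D$ has excess loss less than $e^{-15a}$. Average it over permutations of the $N$ spins. By (12), this gives a univariate polynomial $p_N$ of degree at most $D$ with
$$\mathbb E\big[\,|p_N(z)-\phi(z)|\;\big|\;Y=1\big]=O(e^{-7.5a}).$$
The coefficients of $p_N$ stay bounded. Otherwise, normalizing them and applying Fatou's lemma would give a non-zero polynomial that vanishes at $Z$ almost surely. A subsequential limit $p$ therefore satisfies
$$\mathbb E|p(Z)-\phi(Z)|=O(e^{-7.5a}). \tag{C1}$$
We contradict this by testing against $e^{i\omega Z}$ with $\omega=4a$.

**The polynomial.** Write $Z=a+\sqrt a\,W$ with $W$ standard Gaussian, and put $\xi=\omega\sqrt a=4\sqrt D$. The normalized Hermite polynomials satisfy $|\mathbb E\,H_k(W)e^{i\xi W}|=\xi^ke^{-\xi^2/2}/\sqrt{k!}$. Hypercontractivity [17] gives $\|p(Z)\|\le e^D\,\mathbb E|p(Z)|=O(e^D)$. Since $\sum_{k\le D}(16D)^k/k!\le(16e)^D$, Cauchy–Schwarz yields
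$$|\mathbb E\,p(Z)e^{i\omega Z}|\le\|p(Z)\|\,e^{-8D}(16e)^{D/2}=O(e^{-5D}). \tag{C2}$$

**The target.** The density of $Z$ is $\gamma(x)=(2\pi a)^{-1/2}e^{-a/2+x-x^2/(2a)}$. In the integral of $\tanh(x+\theta)e^{i\omega x}\gamma(x)$, move the contour to $\operatorname{Im}x=\pi$. The new integral is $O(e^{-\pi\omega})$. The only pole crossed is at $-\theta+i\pi/2$, where the hyperbolic tangent has residue one. Integrating over $\theta$,
$$\mathbb E\,\phi(Z)e^{i\omega Z}=\pi i\,e^{-\pi\omega/2}\int_{-1}^1e^{i\omega x}\gamma(x+i\pi/2)\,dx+O(e^{-\pi\omega}).$$

On $[-1,1]$, the factor $e^{-(x+i\pi/2)^2/(2a)}$ equals $1+O(1/a)$ and has derivative $O(1/a)$. Integration by parts shows that the last integral has modulus
$$\frac{e^{-a/2}}{\sqrt{2\pi a}}\cdot\frac{|e^{1+i\omega}-e^{-1-i\omega}+O(1/a)|}{|1+i\omega|}=\Omega\big(a^{-3/2}e^{-a/2}\big).$$
Since $2\pi+1/2<7$, we conclude that $|\mathbb E\,\phi(Z)e^{i\omega Z}|\ge e^{-7a}$ for large $D$. Together with (C2), this contradicts (C1). ∎
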